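\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Hol}{Hol}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}

\title{Generalized gradient flows without curvature assumptions\\ and\\ their limits on moment polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
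We study the minimization of $Q(df_x)$, where $f$ is a geodesically convex function on a Riemannian manifold and $Q$ is a fiberwise convex function invariant under parallel transport. For certain products of Hadamard manifolds, Hirai proved that the $Q$-gradient flow reaches the infimum and accumulates at solutions of a dual problem at infinity. He conjectured the same for all Hadamard manifolds. We prove it on every complete Riemannian manifold, with no assumption on the curvature and no differentiability of $f$ or $Q$. On Hadamard manifolds we show that the invariance of $Q$ is also necessary for the duality, and that for differentiable $Q$ the flow follows a unique optimal ray up to a sublinear error. For Kempf--Ness functions we prove that the flow and its standard discretizations converge, modulo the compact group, to a single point. Thus they select one minimizer in the moment polytope, even if the objective is neither smooth nor strictly convex.
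\end{abstract}

MSC-classifications: 90C25, 53C20, 53D20

\section{Introduction}
Let $f$ be a geodesically convex function on a Riemannian manifold $\M$. Let $Q$ be a function on $T^*\M$ that is convex on each fiber and invariant under parallel transport. Hirai~\cite{Hirai} introduced the problem
\begin{equation}\label{eq:problem}
\mbox{Min.}\quad Q(df_x)\quad\mbox{s.t.}\quad x\in\M ,
\end{equation}
together with the \emph{$Q$-gradient flow}, which after a change of time reads $\dot x=-dQ_{df_x}$, $x(0)=x_0$. His main theorem \cite[Theorem 3.14]{Hirai} is the chain of equalities
\begin{equation}\label{eq:chain}
\lim_{t\to\infty}Q(df_{x(t)})=\inf_{x\in\M}Q(df_x)=\sup_{u\in T_{x_0}}\{-f^\infty(u)-Q^*(-u)\}=-f^\infty(u^*)-Q^*(-u^*).
\end{equation}
Here $f^\infty$ is the recession function, $Q^*$ is the fiberwise conjugate, and $u^*$ is any accumulation point of $u(t)=t^{-1}\exp_{x_0}^{-1}x(t)$. He assumes that $f$ is twice differentiable, that $Q\ge0$ has bounded level sets, that $Q^2$ is $C^1$, and that the infimum is positive. He also assumes that $\M$ is a product of Euclidean spaces, Hadamard manifolds whose holonomy is transitive on spheres, and manifolds of positive definite matrices. The extension to all Hadamard manifolds is \cite[Conjecture 3.18]{Hirai}. The case where $Q$ is the dual norm is due to Hirai and Sakabe~\cite{HS}; see also \cite{KLM,CL}, and \cite{HiraiNC} for other invariant norms on positive definite matrices.

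When $f$ is a Kempf--Ness function, (\ref{eq:problem}) is convex optimization over a moment polytope. Sakabe, Do\u{g}an, and Walter~\cite{SDW} used the duality to identify Strassen's support functionals with the quantum functionals. The strongest result on the flow that we know is due to Do\u{g}an, Sakabe, and Walter~\cite{DSW}. They interpret it as a mirror flow and prove the first equality in (\ref{eq:chain}) on every Hadamard manifold, with rate $O(1/t)$. They prove the same rate for a discretization, \emph{Hadamard mirror descent}. Their analysis uses Busemann functions in nonpositive curvature, and their dynamics are defined by differentiating $f$ and $Q$. The general convergence theorem in \cite[Section 1.2]{DSW} concerns the objective value. This leaves three questions.
\begin{itemize}
\item[1.] Which hypotheses on $\M$, $f$, and $Q$ does the whole of (\ref{eq:chain}) need?
\item[2.] Does the dual variable $u(t)$ converge?
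\item[3.] On a moment polytope, does the primal variable converge?
\end{itemize}

Our main result, Theorem~\ref{thm:main}, answers the first question. \emph{The chain (\ref{eq:chain}) holds on every connected complete Riemannian manifold, for every convex $f$ and every finite-valued invariant convex $Q$ with bounded level sets.} The flow is now a differential inclusion, and we prove that it has solutions. We also obtain an $O(1/t)$ bound whose constant, on Hadamard manifolds, is at most the Busemann gap used in~\cite{DSW}. Together with Theorem~\ref{thm:extended} on extended-valued $Q$, this proves Hirai's conjecture. The remaining structural hypothesis cannot be removed: on a Hadamard manifold, the duality holds for all $f$ and all base points \emph{only if} $Q$ is invariant under parallel transport (Theorem~\ref{thm:converse}).

The other two questions have positive answers. On a Hadamard manifold, if $Q$ is differentiable at the optimal level, then $u^*$ is unique, $u(t)\to u^*$, and $d(x(t),\exp_{x_0}tu^*)=o(t)$ (Theorem~\ref{thm:tracking}). For Kempf--Ness functions, the flow converges modulo the compact group for every invariant convex objective. So do Hadamard mirror descent under relative smoothness and the subgradient method (Theorem~\ref{thm:moment} and Corollary~\ref{cor:moment}). In particular, the spectrum of the moment map has a limit, whereas \cite[Theorem 4.6]{Hirai} describes its accumulation points. For general $f$ this last property fails already in $\RR^2$ (Example~\ref{ex:oscillation}).

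We keep the way in which \cite{HS,Hirai} extract a ray from an energy identity. In place of the case-by-case curvature estimates of \cite{Hirai} we use one variational fact: for a convex Lagrangian invariant under parallel transport, the least action is attained by a geodesic. For norms this is a familiar property of Berwald metrics, and Lempert~\cite{Lempert} proved such a principle in the space of K\"ahler potentials. We prove the nonsmooth version that we need. Further sources are credited where they are used.

Section~\ref{sec:prelim} collects background. Section~\ref{sec:flow} treats the flow and the duality, and Section~\ref{sec:moment} treats moment polytopes. Two proofs are deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\M$ is a connected complete smooth Riemannian manifold, with tangent spaces $T_x$ and cotangent spaces $T_x^*$. Both carry the norm $\|\cdot\|$. Geodesics have constant speed and need not be shortest. We put $\overline\RR:=\RR\cup\{\infty\}$ and write $\iota_C$ for the indicator function of a set $C$. For Euclidean convex analysis we refer to \cite{Rockafellar}.

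\subsection{Convex functions}
A function $f:\M\to\RR$ is \emph{convex} if it is convex along every geodesic. We use the following standard facts; see \cite[Chapter 3]{Udriste}. Such an $f$ is locally Lipschitz. Its directional derivative $f'(x;\cdot)$ is the support function of the nonempty compact convex set
\[
\partial f(x):=\{p\in T_x^*\mid f(\exp_xv)\ge f(x)+p(v)\ \ (v\in T_x)\}.
\]
The map $x\mapsto\partial f(x)$ is locally bounded and has a closed graph. For $u\in T_x$, the quotient $(f(\exp_xtu)-f(x))/t$ is nondecreasing in $t>0$. Its limit as $t\to\infty$ is the \emph{recession function} $f^\infty(u)\in\overline\RR$.

\subsection{Parallel convex functions}\label{subsec:parallel}
A function $F$ on $T\M$ or $T^*\M$ is \emph{parallel} if it is invariant under parallel transport along piecewise smooth curves. It is \emph{parallel convex} if, in addition, its restriction to each fiber is a proper lower semicontinuous convex function with values in $\overline\RR$. Conjugation, Moreau envelopes, and convolution with radial kernels commute with linear isometries. Applied fiberwise, they therefore preserve parallel functions.

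In a normal neighborhood, choose an orthonormal frame by radial parallel transport. In this frame a parallel $F$ does not depend on the base point. Hence $F$ is lower semicontinuous, or smooth, on the total space whenever it is so on one fiber.

Let $F$ be parallel convex on $T\M$. Then $F(\dot\gamma)$ is constant along each geodesic $\gamma$, and the \emph{action} $\int_0^TF(\dot c)\,dt\in\overline\RR$ of a Lipschitz curve $c$ is well defined. If curves $c_n$ with a common Lipschitz constant converge uniformly to $c$, then
\begin{equation}\label{eq:lsc}
\int_0^TF(\dot c)\,dt\le\liminf_{n\to\infty}\int_0^TF(\dot c_n)\,dt .
\end{equation}
Indeed, subdivide $[0,T]$ and use the above frames. The components of $\dot c_n$ converge weakly in $L^2$, and a convex lower semicontinuous integral functional is weakly lower semicontinuous.

We also use Tonelli's theorem \cite[Appendix B]{FF}. Suppose that $F:T\M\to\RR$ is smooth, has positive definite Hessian on each fiber, and that $F(v)-A\|v\|$ is bounded below on $T\M$ for every $A$. Then the action has a minimizer among absolutely continuous curves $[0,T]\to\M$ with given endpoints. Every minimizer is smooth and satisfies the Euler--Lagrange equation.

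\subsection{Hadamard manifolds}\label{subsec:hadamard}
In this subsection $\M$ is simply connected and nonpositively curved; see \cite[Part II]{BH}. Then $\exp_x$ is a diffeomorphism with a $1$-Lipschitz inverse, and the distance between two geodesics is a convex function of time. Vectors $u\in T_x$ and $v\in T_y$ are \emph{asymptotic} if $d(\exp_xtu,\exp_ytv)$ is bounded for $t\ge0$. This distance is then nonincreasing. Each $u\in T_x$ is asymptotic to exactly one vector of $T_y$, namely
\[
\sigma_{x\to y}u=\lim_{t\to\infty}t^{-1}\exp_y^{-1}(\exp_xtu).
\]
The map $\sigma_{x\to y}$ is a positively homogeneous, norm-preserving bijection, and $f^\infty(\sigma_{x\to y}u)=f^\infty(u)$ for convex $f$ \cite[Section 2.3]{HS}. The asymptotic classes form the boundary cone $C\M^\infty\simeq T_{x_0}$.

The next fact is needed only for the second part of Theorem~\ref{thm:extended}. Identify $T_{x_0}^*$ with $T_{x_0}$, and let $\Hol$ be the holonomy group at $x_0$. By the theorems of de Rham and Berger \cite[Chapter 10]{Petersen}, $\Hol$ is a product over the de Rham factors. It acts trivially on the Euclidean factor. On each other factor it acts transitively on spheres or as the isotropy group of a symmetric space. Let $C$ be the corresponding product of the Euclidean factor, half-lines, and closed Weyl chambers. This closed convex cone meets each orbit $\Hol\cdot p$ in exactly one point $s(p)$, and
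\begin{equation}\label{eq:chamber}
\max_{k\in\Hol}\langle kp,p'\rangle=\langle s(p),s(p')\rangle ;
\end{equation}
see \cite{Lewis} for the symmetric factors. In particular $s$ is continuous. Comparing support functions gives, for $z,w\in C$,
\begin{equation}\label{eq:major}
z\in\conv(\Hol\cdot w)\iff\langle w-z,c\rangle\ge0\quad(c\in C).
\end{equation}

\section{$Q$-gradient flow and duality on complete manifolds}\label{sec:flow}
Fix a convex function $f:\M\to\RR$ and a point $x_0\in\M$. We consider two conditions on $Q:T^*\M\to\overline\RR$.
\begin{itemize}
\item[P1:] $Q$ is parallel convex.
\item[P2:] $Q$ is finite-valued, and its level sets in each fiber are bounded.
\end{itemize}
Both follow from the conditions Q1 and Q2 of \cite{Hirai}. We assume P1 until Theorem~\ref{thm:converse}, and we mention P2 whenever it is needed. Define
\[
L(v):=Q^*(-v),\qquad Q_f(x):=\min_{p\in\partial f(x)}Q(p),\qquad\kappa:=\inf_{x\in\M}Q_f(x).
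\]
The Lagrangian $L$ is parallel convex. The function $Q_f$ is lower semicontinuous, and it equals $Q(df_x)$ where $f$ is differentiable. Since $\partial f(x)$ is compact and convex, the minimax theorem gives
\begin{equation}\label{eq:slope}
Q_f(x)=\sup_{v\in T_x}\{-f'(x;v)-L(v)\}.
\end{equation}
Let $D_f\subseteq T_{x_0}^*$ be the set of all parallel transports to $x_0$ of all subgradients of $f$. Then $\kappa=\inf_{D_f}Q$.

\begin{Ex}[Nonsmooth objectives]
On positive definite matrices, every unitarily invariant norm satisfies P1 and P2. The squares of the trace norm and the operator norm are not differentiable in general. These are the norms behind the noncommutative rank and the $G$-stable rank \cite[Section 4]{Hirai}.
\end{Ex}

\begin{Ex}[Curvature of both signs]
Let $(N,g_N)$ be complete, and let $\varphi:\RR\to\RR_{>0}$ be smooth and nondecreasing. The metric $dr^2+\varphi(r)^2g_N$ on $\RR\times N$ is complete, and $r$ is convex since its Hessian is $\varphi\varphi'g_N$. The radial curvature $-\varphi''/\varphi$ may change sign, and $N$ may have any topology. On a product of such manifolds, each convex nondecreasing function of $(r_1,\dots,r_d)$ is convex. Each finite convex nondecreasing function of $(\|p_1\|,\dots,\|p_d\|)$ satisfies P1.
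\end{Ex}

We begin with the variational principle.

\begin{Lem}[Least action]\label{lem:action}
Let $F$ be parallel convex on $T\M$, and let $c:[0,T]\to\M$ be $\alpha$-Lipschitz, where $T>0$. Then there is $u\in T_{c(0)}$ with
\[
\|u\|\le\alpha,\qquad\exp_{c(0)}Tu=c(T),\qquad TF(u)\le\int_0^TF(\dot c)\,dt .
\]
\end{Lem}
\begin{proof}
If the action of $c$ is infinite, a shortest geodesic will do. Otherwise we replace $F$ by $F+\iota_{\{\|v\|\le\alpha\}}$. This is again parallel convex, and the action of $c$ is unchanged. Let
\[
e_k(v):=\min_w\{F(w)+k\|v-w\|^2/2\}
\]
be the fiberwise Moreau envelope. It has a $k$-Lipschitz gradient, it increases to $F$ as $k\to\infty$, and
\begin{equation}\label{eq:coercive}
e_k(v)\ge\min F+\tfrac k2\max(0,\|v\|-\alpha)^2 .
\end{equation}
Let $\phi_k$ be a smooth radial probability density supported in the ball of radius $1/k$. Put $F_k:=e_k*\phi_k+\|\cdot\|^2/k$. Then $F_k$ is smooth and parallel, and it satisfies the hypotheses of Tonelli's theorem. Jensen's inequality and the Lipschitz bound on the gradient give $e_k\le e_k*\phi_k\le e_k+1/(2k)$. Hence
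\[
e_k\le F_k\le F+(1+\alpha^2)/k .
\]

Let $\gamma_k$ minimize the $F_k$-action among curves $[0,T]\to\M$ from $c(0)$ to $c(T)$. We claim that $\gamma_k$ is a geodesic. Write $d^{\rm v}F_k$ for the differential along the fibers. Since $F_k$ is parallel and the connection is torsion-free, every variation $\gamma(s,t)$ satisfies
\[
\partial_sF_k(\partial_t\gamma)=(d^{\rm v}F_k)_{\partial_t\gamma}(\nabla_s\partial_t\gamma)=(d^{\rm v}F_k)_{\partial_t\gamma}(\nabla_t\partial_s\gamma).
\]
So the Euler--Lagrange equation says that the covector field $(d^{\rm v}F_k)_{\dot\gamma_k}$ is parallel along $\gamma_k$. In a parallel frame along $\gamma_k$, the function $F_k$ is a fixed strictly convex function, whose differential is injective. Hence $\dot\gamma_k$ is parallel, as claimed.

For $u_k:=\dot\gamma_k(0)$ we obtain
\[
Te_k(u_k)\le TF_k(u_k)\le\int_0^TF(\dot c)\,dt+T(1+\alpha^2)/k .
\]
By (\ref{eq:coercive}), the sequence $u_k$ has an accumulation point $u$ with $\|u\|\le\alpha$. By continuity, $\exp_{c(0)}Tu=c(T)$. Since $e_m\le e_k$ for $m\le k$, we have $Te_m(u)\le\int_0^TF(\dot c)\,dt$ for every $m$. Now let $m\to\infty$.
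\end{proof}

For $p\in T^*\M$, define $\ell_p:T\M\to\RR$ by
\[
\ell_p(v):=\sup\{-p'(v)\mid p'\in T_x^*\mbox{ is a parallel transport of }p\}\qquad(v\in T_x).
\]
This function is parallel convex and positively homogeneous, and $\ell_p(v)\le\|p\|\|v\|$. By P1 and the Fenchel--Young inequality,
\begin{equation}\label{eq:FY}
\ell_p(v)\le L(v)+Q(p).
\end{equation}
The next lemma extends the subgradient inequality from geodesics to arbitrary curves.

\begin{Lem}\label{lem:key}
For $y\in\M$, $p\in\partial f(y)$, and a Lipschitz curve $c:[0,T]\to\M$,
\[
f(c(T))+\int_0^T\ell_p(\dot c)\,dt\ \ge\ f(y)-\|p\|\,d(y,c(0)).
\]
\end{Lem}
\begin{proof}
Go from $y$ to $c(0)$ along a shortest geodesic, and then follow $c$. Apply Lemma~\ref{lem:action} to this curve with $F=\ell_p$. By homogeneity, there is $v\in T_y$ with $\exp_yv=c(T)$ and $\ell_p(v)\le\|p\|d(y,c(0))+\int_0^T\ell_p(\dot c)\,dt$. On the other hand, $f(c(T))-f(y)\ge p(v)\ge-\ell_p(v)$.
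\end{proof}

\begin{Lem}[Weak duality]\label{lem:weak}
For $p\in\overline{D_f}$ and $u\in T_{x_0}$, we have $-f^\infty(u)\le\ell_p(u)$. Consequently $-f^\infty(u)-L(u)\le Q(p)$.
\end{Lem}
\begin{proof}
For $p\in D_f$, apply Lemma~\ref{lem:key} to $c(t)=\exp_{x_0}tu$, divide by $T$, and let $T\to\infty$. The inequality passes to the closure because $|\ell_p(u)-\ell_{p'}(u)|\le\|p-p'\|\|u\|$. The second assertion follows from (\ref{eq:FY}).
\end{proof}

\begin{Def}[$Q$-gradient flow]
A \emph{$Q$-gradient flow} of $f$ is a locally Lipschitz curve $x:\RR_{\ge0}\to\M$ such that, for almost every $t$,
\begin{equation}\label{eq:flow}
-\dot x(t)\in\partial Q(p(t))\quad\mbox{for some }p(t)\in\partial f(x(t)).
\end{equation}
\end{Def}
For differentiable data this is the flow of \cite{DSW}. The flow $y(t)$ of \cite{Hirai} uses $Q^2/2$ in place of $Q$. If $\kappa>0$, then $y(t)=x(R(t))$, where $x$ solves (\ref{eq:flow}) and $R(t)=\int_0^tQ(df_{y(s)})\,ds\to\infty$. The vector called $u(t)$ in \cite{Hirai} is our $u(R(t))$.

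\begin{Lem}[Energy identity]\label{lem:energy}
A locally Lipschitz curve $x$ is a $Q$-gradient flow if and only if
\begin{equation}\label{eq:energy}
f(x(T))+\int_0^T\bigl(L(\dot x)+Q_f(x)\bigr)\,dt\le f(x(0))\qquad(T\ge0).
\end{equation}
In this case equality holds, $Q(p(t))=Q_f(x(t))$ almost everywhere, and $L(\dot x)$ and $Q_f(x)$ are locally essentially bounded.
\end{Lem}
\begin{proof}
Consider a time at which both $x$ and $f\circ x$ are differentiable. As $f$ is locally Lipschitz, $(f\circ x)'=f'(x;\dot x)=-f'(x;-\dot x)$. Hence $(f\circ x)'=p(\dot x)$ for every $p\in\partial f(x)$. By the Fenchel--Young inequality,
\[
(f\circ x)'+L(\dot x)+Q(p)\ge0\qquad(p\in\partial f(x)),
\]
with equality exactly when $-\dot x\in\partial Q(p)$. So $(f\circ x)'+L(\dot x)+Q_f(x)\ge0$, with equality exactly when (\ref{eq:flow}) holds, and then $Q(p(t))=Q_f(x(t))$. Integration gives the equivalence. Finally, $L(\dot x)$ and $Q_f(x)$ are locally bounded below, and along a flow their sum $-(f\circ x)'$ is locally bounded.
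\end{proof}

In the smooth case the next property follows by differentiation \cite[Lemma 3.9]{Hirai}. For a related statement on curves of maximal slope, see \cite{Shimoyama}.

\begin{Lem}\label{lem:monotone}
Along every $Q$-gradient flow, $t\mapsto Q_f(x(t))$ is finite and nonincreasing.
\end{Lem}
\begin{proof}
The function $E(t):=\int_0^tQ_f(x(r))\,dr$ is locally Lipschitz. Let $s<t$, and apply Lemma~\ref{lem:key} to $x|_{[s,t]}$, with $y=x(s)$ and with $p$ attaining $Q_f(x(s))$. With (\ref{eq:FY}) and the energy identity, this gives
\begin{equation}\label{eq:chord}
\frac{E(t)-E(s)}{t-s}\le Q_f(x(s)).
\end{equation}
Since $E'(s)=Q_f(x(s))$ almost everywhere, the left side of (\ref{eq:chord}) has an almost everywhere nonpositive derivative in $s\in[0,t)$. It is therefore nonincreasing in $s$ for each $t$, which means that $E$ is concave. By (\ref{eq:chord}), the right derivative satisfies $E'_+(s)\le Q_f(x(s))$ for every $s$. Conversely, let $r\downarrow s$ through points with $E'(r)=Q_f(x(r))$. Lower semicontinuity gives $Q_f(x(s))\le E'_+(s)$. Thus $Q_f\circ x=E'_+$.
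\end{proof}

We construct flows by De Giorgi's method of minimizing movements \cite{AGS}. The least action principle supplies the one-step estimate without any differentiation.

\begin{Lem}\label{lem:existence}
Assume {\rm P2}. Then a $Q$-gradient flow starting at $x_0$ exists, and every $Q$-gradient flow is Lipschitz on $\RR_{\ge0}$.
\end{Lem}
\begin{proof}
Along a flow, $Q(p(t))\le Q_f(x(0))$ almost everywhere. The subdifferential of $Q$ is bounded on this level set, which proves the second claim.

For the first claim, note that $Q$ and $L$ are bounded below, and that
\begin{equation}\label{eq:super}
L(v)\ge A\|v\|-\max_{\|p\|\le A}Q(p)\qquad(A\ge0).
\end{equation}
For $x\in\M$ and $\delta>0$, put
\[
m_x(\delta):=\min_{v\in T_x}\Bigl\{\frac{f(\exp_x\delta v)-f(x)}{\delta}+L(v)\Bigr\}.
\]
The minimum is attained, by (\ref{eq:super}) and the subgradient inequality. By convexity of $f$ and (\ref{eq:slope}), $m_x$ is nondecreasing and $m_x\ge-Q_f(x)$.

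Let $v$ be a minimizer and put $y:=\exp_x\delta v$. Given $w\in T_y$ and $\epsilon>0$, move from $x$ with velocity $v$ for time $\delta$, and then with velocity $w$ for time $\epsilon$. Lemma~\ref{lem:action} for this broken geodesic gives
\[
(\delta+\epsilon)m_x(\delta)\le(\delta+\epsilon)m_x(\delta+\epsilon)\le\delta m_x(\delta)+f(\exp_y\epsilon w)-f(y)+\epsilon L(w).
\]
Letting $\epsilon\to0$, we get $m_x(\delta)\le f'(y;w)+L(w)$. By (\ref{eq:slope}) again, $Q_f(y)\le-m_x(\delta)\le Q_f(x)$. In particular,
\begin{equation}\label{eq:step}
f(y)+\delta L(v)+\delta Q_f(y)\le f(x),\qquad Q_f(y)\le Q_f(x).
\end{equation}

Iterate this step from $x_0$, and let $x^\delta$ be the resulting broken geodesic. Choose $R$ such that $Q(p)\le Q_f(x_0)$ implies $\|p\|\le R$. At each step, a subgradient $p$ attaining $Q_f(x)$ satisfies $\|p\|\le R$ and
\[
p(v)+L(v)\le m_x(\delta)\le-Q_f(y)\le-\min Q .
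\]
By (\ref{eq:super}) with $A=R+1$, the speed $\|v\|$ has a bound independent of the step and of $\delta$. Since $\M$ is complete, the curves $x^\delta$ converge locally uniformly to a Lipschitz curve $x$ along some sequence $\delta\to0$. Summing (\ref{eq:step}) over the first $\lceil T/\delta\rceil$ steps yields
\[
f(x^\delta(T))+\int_0^T\Bigl(L(\dot x^\delta(t))+Q_f\bigl(x^\delta(\delta\lceil t/\delta\rceil)\bigr)\Bigr)dt\le f(x_0)+O(\delta).
\]
By (\ref{eq:lsc}), Fatou's lemma, and lower semicontinuity of $Q_f$, the limit $x$ satisfies (\ref{eq:energy}).
\end{proof}

Let $x$ be an $\alpha$-Lipschitz flow starting at $x_0$. For $t>0$, use Lemma~\ref{lem:action} to choose $u(t)\in T_{x_0}$ with
\begin{equation}\label{eq:u}
\|u(t)\|\le\alpha,\qquad x(t)=\exp_{x_0}tu(t),\qquad tL(u(t))\le\int_0^tL(\dot x)\,ds .
\end{equation}
On a Hadamard manifold, necessarily $u(t)=t^{-1}\exp_{x_0}^{-1}x(t)$. For $p\in T_{x_0}^*$, define
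\[
\Gamma(p):=\sup_{v\in T_{x_0}}\{f(x_0)-f(\exp_{x_0}v)-\ell_p(v)\}\in[0,\infty].
\]
If $p$ is a parallel transport of a subgradient at $y$, then Lemma~\ref{lem:key} shows
\begin{equation}\label{eq:Gamma}
\Gamma(p)\le f(x_0)-f(y)+\|p\|\,d(x_0,y)<\infty .
\end{equation}
We can now state the main result.

\begin{Thm}\label{thm:main}
Let $\M$ be a connected complete Riemannian manifold, let $f:\M\to\RR$ be convex, and let $Q$ satisfy {\rm P1}.
\begin{itemize}
\item[(1)] Along every $Q$-gradient flow starting at $x_0$, the value $Q_f(x(t))$ is nonincreasing and tends to $\kappa$. Moreover,
\[
Q_f(x(t))\le Q(p)+\frac{\Gamma(p)}{t}\qquad(t>0,\ p\in T_{x_0}^*).
\]
\item[(2)] Suppose that $Q$ also satisfies {\rm P2}. Then $Q$-gradient flows starting at $x_0$ exist, and each of them satisfies
\begin{equation}\label{eq:main}
\lim_{t\to\infty}Q_f(x(t))=\inf_{x\in\M}Q_f(x)=\max_{u\in T_{x_0}}\{-f^\infty(u)-Q^*(-u)\}=-f^\infty(u^*)-Q^*(-u^*),
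\end{equation}
where $u^*$ is any accumulation point, as $t\to\infty$, of the bounded family $u(t)$ in {\rm(\ref{eq:u})}.
\end{itemize}
\end{Thm}
\begin{proof}
(1). We may assume $Q(p)<\infty$. By Lemma~\ref{lem:monotone}, the energy identity, and (\ref{eq:FY}),
\[
t\bigl(Q_f(x(t))-Q(p)\bigr)\le\int_0^t\bigl(Q_f(x)-Q(p)\bigr)\,ds\le f(x_0)-f(x(t))-\int_0^t\ell_p(\dot x)\,ds .
\]
The right side is at most $\Gamma(p)$, by Lemma~\ref{lem:action} with $F=\ell_p$. As $\Gamma$ is finite on $D_f$ by (\ref{eq:Gamma}), the limit of $Q_f(x(t))$ is $\inf_{D_f}Q=\kappa$.

(2). Existence is Lemma~\ref{lem:existence}. By (\ref{eq:u}) and the energy identity, $f(x(t))+tL(u(t))\le f(x_0)-t\kappa$. Convexity of $f$ along the geodesic with initial velocity $u(t)$ gives
\[
\frac{f(\exp_{x_0}ru(t))-f(x_0)}{r}+L(u(t))\le-\kappa\qquad(0<r\le t).
\]
Fix $r$ and let $u(t)\to u^*$ along a sequence $t\to\infty$, using the lower semicontinuity of $L$. Then let $r\to\infty$. We obtain $-f^\infty(u^*)-L(u^*)\ge\kappa$. By Lemma~\ref{lem:weak}, no $u\in T_{x_0}$ has dual value greater than $\kappa$.
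\end{proof}

Let us compare (1) with \cite{DSW} on a Hadamard manifold. The bounds there involve the gap $(f+b)(x_0)-\inf(f+b)$, where $b$ is a nonnegative multiple of a Busemann function. Put $p:=-db_{x_0}$. Each $-db_x$ is a parallel transport of $p$ \cite[Appendix B]{Hirai}, so integration along a geodesic gives $b(\exp_{x_0}v)-b(x_0)\le\ell_p(v)$. Hence $\Gamma(p)$ is at most that gap.

\paragraph{Convergence of the trajectory.}
We next replace accumulation points by a limit. For the ordinary gradient flow, convergence to the boundary is known \cite{CL,HS}. The argument of \cite{CL} uses the contraction property of that flow. We use instead the contraction of asymptotic rays, together with a bound on a Fenchel--Young gap.

The following lemma is a case of \cite[Proposition 3.4]{Hirai}. The proof given here avoids the classification of holonomy groups.

\begin{Lem}\label{lem:asymptotic}
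If $\M$ is a Hadamard manifold and {\rm P2} holds, then $L(\sigma_{x\to y}u)=L(u)$ for all $x,y\in\M$ and $u\in T_x$.
\end{Lem}
\begin{proof}
By P2, $L$ is finite near $0$. So the geodesic from $y$ to $x$ has finite action $A$ if its duration $T_0$ is large. Continue it by $t\mapsto\exp_xtu$ for time $T$. Lemma~\ref{lem:action} gives $(T_0+T)L(v_T)\le A+TL(u)$, where $v_T:=(T_0+T)^{-1}\exp_y^{-1}(\exp_xTu)$ tends to $\sigma_{x\to y}u$. Hence $L(\sigma_{x\to y}u)\le L(u)$. Equality follows by symmetry.
\end{proof}

\begin{Thm}\label{thm:tracking}
Let $\M$ be a Hadamard manifold and let $Q$ satisfy {\rm P1} and {\rm P2}. Suppose that $Q$ is fiberwise differentiable at every $p$ with $Q(p)=\kappa$. Then the maximizer $u^*$ in {\rm(\ref{eq:main})} is unique. Every $Q$-gradient flow starting at $x_0$ satisfies
\[
\|\dot x(t)-\sigma_{x_0\to x(t)}u^*\|\to0,\qquad d(x(t),\exp_{x_0}tu^*)=o(t),\qquad u(t)\to u^* ,
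\]
where the first limit is taken outside a null set of times. If $Q$ has a $\Lambda$-Lipschitz gradient on each fiber, then
\begin{equation}\label{eq:rate}
t\,\|u(t)-u^*\|\le d(x(t),\exp_{x_0}tu^*)\le\int_0^t\sqrt{2\Lambda\bigl(Q_f(x(s))-\kappa\bigr)}\,ds .
\end{equation}
\end{Thm}
The hypothesis holds in the setting of \cite[Theorem 3.14]{Hirai}, where $Q^2$ is $C^1$ and $\kappa>0$.
\begin{proof}
Let $u^*$ be any maximizer, and put $\xi(t):=\sigma_{x_0\to x(t)}u^*$. By Lemma~\ref{lem:asymptotic}, $f^\infty(\xi(t))+L(\xi(t))=-\kappa$. Since $p(t)(\xi(t))\le f^\infty(\xi(t))$, we have for almost every $t$
\begin{equation}\label{eq:gap}
Q(p(t))+Q^*(-\xi(t))+p(t)(\xi(t))\le Q_f(x(t))-\kappa .
\end{equation}
The right side tends to $0$. Suppose that $\|\dot x(t)-\xi(t)\|\ge\epsilon>0$ along a sequence of such times tending to infinity. Transport the bounded quantities $p(t)$, $-\dot x(t)$, $-\xi(t)$ to $x_0$, and pass to limits $\bar p,a,b$ along a subsequence. Then $Q(\bar p)=\kappa$ and $a\ne b$. By (\ref{eq:flow}), $a\in\partial Q(\bar p)$. By (\ref{eq:gap}), $b\in\partial Q(\bar p)$. This contradicts differentiability, so $\|\dot x(t)-\xi(t)\|\to0$.

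Let $\gamma(t):=\exp_{x_0}tu^*$. The ray $s\mapsto\exp_{x(t)}s\xi(t)$ is asymptotic to $s\mapsto\gamma(t+s)$, so their distance is nonincreasing. If $x$ is differentiable at $t$, it follows that
\[
d(x(t+s),\gamma(t+s))\le d(x(t),\gamma(t))+s\|\dot x(t)-\xi(t)\|+o(s)\qquad(s\downarrow0).
\]
As $\exp_{x_0}^{-1}$ is $1$-Lipschitz, we conclude that
\[
t\,\|u(t)-u^*\|\le d(x(t),\gamma(t))\le\int_0^t\|\dot x(s)-\xi(s)\|\,ds=o(t).
\]
Thus every maximizer equals $\lim u(t)$, which proves uniqueness. If $dQ$ is $\Lambda$-Lipschitz, then $Q(p)+Q^*(b)-p(b)\ge\|b-dQ_p\|^2/(2\Lambda)$ for all $p$ and $b$. So (\ref{eq:gap}) gives $\|\dot x-\xi\|^2\le2\Lambda(Q_f(x)-\kappa)$, and (\ref{eq:rate}) follows.
\end{proof}

Differentiability cannot be dropped here. For $\M=\RR$, $f=0$, and $Q(p)=|p|$, every $1$-Lipschitz curve is a flow. Also, the differentials of $f$ need not converge, even under the hypotheses of \cite{Hirai}.

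\begin{Ex}\label{ex:oscillation}
Let $\psi(s):=\sin\log(1+s^2)$, so that $|\psi'|\le1$ and $|\psi''(s)|\le6/(1+s^2)$. Choose $\varphi$ with $\varphi'(s)=6\arctan s$, and put $\eta(s):=\sqrt{1+s^2}$. On $\RR^2$, let
\[
f(x_1,x_2):=\varphi(x_1)+\eta(x_2-\psi(x_1)).
\]
Its Hessian is $(\varphi''-\eta'\psi'')e_1e_1^\top+\eta''nn^\top$ with $n=(-\psi',1)^\top$, which is positive semidefinite. Also $\|df\|<12$. The function $Q(p):=20+p_1+\max(0,\|p\|-12)^2$ is positive and $C^1$, and it satisfies P1 and P2. The flow from the origin is $x(t)=(-t,0)$. Along it, $\partial f/\partial x_2=-\eta'(\psi(t))$ oscillates forever between $\pm1/\sqrt2$.
\end{Ex}

\paragraph{Extended-valued objectives.}
The second half of Hirai's conjecture concerns \cite[Theorem 3.19]{Hirai}, in which $Q$ may take the value $\infty$. We follow his idea of approximating $Q$ from below. An additional argument handles possible discontinuities of $Q$ on the boundary of its domain.

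\begin{Thm}\label{thm:extended}
Let $\M$ be a connected complete Riemannian manifold, and let $Q$ satisfy {\rm P1} and have bounded level sets. Then
\begin{equation}\label{eq:extended}
\min_{p\in\overline{D_f}}Q(p)=\sup_{u\in T_{x_0}}\{-f^\infty(u)-Q^*(-u)\}.
\end{equation}
If $\M$ is a Hadamard manifold and $D_f\subseteq\dom Q$, then this value equals $\inf_{x\in\M}Q_f(x)$.
\end{Thm}
\begin{proof}
Lemma~\ref{lem:weak} gives $\ge$. There are $a>0$ and $b$ with $Q\ge a\|\cdot\|-b$. For integers $j\ge a$, put $Q_j(p):=\inf_{p'}\{Q(p')+j\|p-p'\|\}$. These functions satisfy P1, P2, and the same lower bound. They increase to $Q$, and $Q_j^*\ge Q^*$. Let $p_j$ minimize $Q_j$ over $\overline{D_f}$. By Theorem~\ref{thm:main}, $Q_j(p_j)$ is at most the right side $\vartheta$ of (\ref{eq:extended}). If $\vartheta<\infty$, then $p_j$ has an accumulation point $p\in\overline{D_f}$. It satisfies $Q_m(p)\le\vartheta$ for all $m$, and hence $Q(p)\le\vartheta$. This proves (\ref{eq:extended}).

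For the second part, use the notation of Section~\ref{subsec:hadamard}, and put $E:=\conv s(D_f)\subseteq C\cap\dom Q$. By convexity of $Q$ and continuity of $s$,
\[
\inf_{\ri E}Q=\inf_{\overline E}Q\le\min_{\overline{D_f}}Q .
\]
So it suffices to prove $\kappa\le Q(w)$ for each $w\in\ri E$. Write $w$ as a convex combination $\sum_i\theta_is(p_i)$ with $p_i\in D_f$. By (\ref{eq:chamber}), $\ell_w=\sum_i\theta_i\ell_{p_i}$. Lemma~\ref{lem:weak} then gives $-f^\infty\le\ell_w$ on $T_{x_0}$.

The function $Q':=\dist(\cdot,\conv(\Hol\cdot w))$ extends to $T^*\M$ by parallel transport and satisfies P1 and P2. Its Lagrangian is at least $\ell_w$. Theorem~\ref{thm:main} therefore gives $\inf_{D_f}Q'=0$. Hence some sequence $z_j\in s(D_f)$ converges to a point $z\in\conv(\Hol\cdot w)$. The points $w_j:=w+z_j-z$ lie in the affine hull of $E$ and tend to $w$, so $w_j\in\ri E\subseteq C$ for large $j$. Since $w_j-z_j=w-z$, (\ref{eq:major}) gives $z_j\in\conv(\Hol\cdot w_j)$. Therefore $\kappa\le Q(z_j)\le Q(w_j)$. Finally $Q(w_j)\to Q(w)$, because the restriction of $Q$ to $\ri E$ is continuous.
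\end{proof}

\paragraph{Invariance is necessary.}
The first question in the introduction of \cite{Hirai} asks which pairs $(\M,Q)$ admit a duality. For the duality in (\ref{eq:main}) on Hadamard manifolds, the answer is as follows. Here P1 is not assumed, nor is any regularity of $Q$ in the base point.

\begin{Thm}\label{thm:converse}
Let $\M$ be a Hadamard manifold. Let $Q:T^*\M\to\RR$ be convex with bounded level sets on each fiber. The following are equivalent.
\begin{itemize}
\item[(a)] $Q$ is parallel.
\item[(b)] $\inf_{x\in\M}Q_f(x)=\sup_{u\in T_{x_0}}\{-f^\infty(u)-Q^*(-u)\}$ for every convex $f:\M\to\RR$ and every $x_0\in\M$.
\item[(c)] $Q^*(-u)=Q^*(-v)$ whenever $u$ and $v$ are asymptotic.
\end{itemize}
\end{Thm}
Condition (c) is Q3 of \cite{Hirai}. It says that the dual objective is a function on $C\M^\infty$. The implication (c)$\Rightarrow$(a) is the converse of \cite[Proposition 3.4]{Hirai}. See Appendix~\ref{app:converse} for the proof.

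\section{Limits on moment polytopes}\label{sec:moment}
For Kempf--Ness functions, the oscillation in Example~\ref{ex:oscillation} cannot occur modulo the compact group. For the squared norm, this is part of the classical theory of the moment map flow \cite{Lerman,GRS}. That theory relies on the analyticity of the objective, which is not available here. Flows of smooth strictly convex invariant objectives are considered in \cite{LSW}.

Our proof follows the pattern of the Bregman monotonicity argument for Euclidean mirror flows \cite{ABB}. The Lyapunov function is the gap of a Kempf--Ness function shifted by a Busemann function, as in \cite{DSW}. The additional step is to restart this function near an accumulation point, and to show that the trajectory cannot then leave a neighborhood of its $K$-orbit.

\subsection{Kempf--Ness functions and shifted moment maps}
Let $G\subseteq GL_n(\CC)$ be a connected Zariski-closed subgroup with $G^\dagger=G$, and put $K:=G\cap U_n$. Let $\HH$ be the space of Hermitian matrices in the Lie algebra of $G$, with $\langle X,Y\rangle:=\Tr XY$. Then $\M:=\{g^\dagger g\mid g\in G\}$ is a Hadamard manifold for the affine-invariant metric. For $x=g^\dagger g$, the map $X\mapsto g^\dagger Xg$ is an isometry $\HH\to T_x$, and
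\[
\exp_x(g^\dagger Xg)=g^\dagger e^Xg .
\]
If $\dot g=X(t)g/2$ with $X(t)\in\HH$, then $g^\dagger Yg$ is parallel along $g^\dagger g$ for each fixed $Y\in\HH$.

Every representation below is rational and carries a $K$-invariant Hermitian inner product. For a representation $V$ and $0\ne v\in V$, the moment map $\mu:\PP(V)\to\HH$ and the Kempf--Ness function are given by
\[
\langle\mu(w),X\rangle:=\frac{\langle w,X\cdot w\rangle}{\|w\|^2},\qquad\Phi_v(g^\dagger g):=\log\|g\cdot v\|^2 .
\]
The function $\Phi_v$ is convex, and $d\Phi_v(g^\dagger Xg)=\langle\mu(g\cdot v),X\rangle$. Let $\mathcal X_v$ be the closure of $G\cdot[v]$ in $\PP(V)$. Write $\spec Y$ for the representative of $Y\in\HH$ in a fixed closed Weyl chamber. The \emph{moment polytope} is $\Delta(v):=\spec\mu(\mathcal X_v)$. For the action of $GL_{n_1}\times\dots\times GL_{n_d}$ on tensors, it is the entanglement polytope of \cite[Section 4]{Hirai}.

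Let $S:\HH\to\overline\RR$ be proper, lower semicontinuous, convex, and $K$-invariant. Through the above isometries, $S$ defines a function $Q$ satisfying P1, and
\[
Q_{\Phi_v}(g^\dagger g)=S(\mu(g\cdot v)),\qquad L(g^\dagger Xg)=S^*(-X).
\]
We call its flows \emph{$S$-gradient flows}, and we put $S_*:=\min_{\Delta(v)}S=\min_{\mathcal X_v}S\circ\mu$.

The next lemma is the shifting trick of Mumford and Ness \cite{Ness}, with real weights.

\begin{Lem}\label{lem:shift}
For $\beta\in\HH$, there are representations $V_1,\dots,V_m$, numbers $a_l>0$, and points $z_l\in\PP(V_l)$ such that $\nu(g):=\sum_{l=1}^ma_l\mu(g\cdot z_l)$ satisfies $\nu(I)=-\beta$ and $-\nu(g)\in\{k\beta k^\dagger\mid k\in K\}$ for all $g\in G$.
\end{Lem}
\begin{proof}
Choose a maximal abelian subspace of $\HH$ containing $\beta$, and a compatible Borel subgroup $B$ for which $-\beta$ is dominant. The dominant cone is rational polyhedral. Hence $-\beta=\sum_la_l\lambda_l$ with $a_l>0$ and dominant integral weights $\lambda_l$. Let $z_l$ be the highest weight line of the irreducible representation $V_l$ of highest weight $\lambda_l$. Then $\mu(z_l)=\lambda_l$. Since $G=KB$ and $B$ fixes every $z_l$, the claim follows from the $K$-equivariance of $\mu$.
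\end{proof}

Put $V_0:=V$ and $a_0:=1$. On $\mathcal Y:=\PP(V_0)\times\dots\times\PP(V_m)$, define
\[
\bar\mu(y):=\sum_{l=0}^ma_l\mu(y_l),\qquad\Psi_y(g):=\sum_{l=0}^ma_l\log\frac{\|g\cdot y_l\|^2}{\|y_l\|^2},\qquad\rho(y):=-\inf_{g\in G}\Psi_y(g)\in[0,\infty].
\]
The function $\rho$ is lower semicontinuous. By convexity, $\rho(y)=0$ if and only if $\bar\mu(y)=0$. The identity $\Psi_y(g'g)=\Psi_{g\cdot y}(g')+\Psi_y(g)$ gives
\begin{equation}\label{eq:cocycle}
\rho(g\cdot y)=\rho(y)+\Psi_y(g).
\end{equation}

\begin{Lem}\label{lem:stable}
Suppose that $\bar\mu(y^*)=0$ and $y^j\to y^*$ in $\mathcal Y$. Then:
\begin{itemize}
\item[(1)] $\rho(y^j)\to0$.
\item[(2)] If $\tilde y^j\in G\cdot y^j$ and $\rho(\tilde y^j)\to0$, then every accumulation point of $(\tilde y^j)$ lies in $K\cdot y^*$.
\end{itemize}
\end{Lem}
This is a consequence of the classical theory of the flow of $\|\bar\mu\|^2$. Appendix~\ref{app:stable} gives a proof that allows real weights $a_l$.

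\subsection{The moment-limit theorem for arbitrary convex objectives}
One criterion covers both continuous and discrete time. Consider a sequence
\[
g_{i+1}=e^{-\delta_iZ_i/2}g_i,\qquad w_i:=[g_i\cdot v]\qquad(i=0,1,\dots),
\]
where $g_0\in G$, $Z_i\in\HH$, and $\delta_i>0$.

\begin{Thm}\label{thm:moment}
Suppose that $\sum_i\delta_i=\infty$, and that there are $\epsilon_i\ge0$ with $\sum_i\epsilon_i<\infty$ and
\begin{equation}\label{eq:descent}
\log\frac{\|g_{i+1}\cdot v\|^2}{\|g_i\cdot v\|^2}+\delta_i\bigl(S^*(Z_i)+S(\mu(w_{i+1}))\bigr)\le\epsilon_i\qquad(i\ge0).
\end{equation}
Then $\sum_i\delta_i(S(\mu(w_{i+1}))-S_*)<\infty$, and there is $w_\infty\in\mathcal X_v$ with
\[
\dist(w_i,K\cdot w_\infty)\to0,\qquad S(\mu(w_\infty))=S_* .
\]
In particular, $\spec\mu(w_i)$ converges to a minimizer of $S$ over $\Delta(v)$.
\end{Thm}
\begin{proof}
By (\ref{eq:descent}), $S^*(Z_i)$ and $S_*$ are finite. Let $w^*\in\mathcal X_v$ be any point with $S(\mu(w^*))=S_*$. Apply Lemma~\ref{lem:shift} to $\beta:=\mu(w^*)$, and put $z:=(z_1,\dots,z_m)$. Then $y^*:=(w^*,z)$ is a zero of $\bar\mu$. For $h\in G$, consider the sequence
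\[
y(i,h):=(w_i,\,g_ih\cdot z)=g_i\cdot([v],h\cdot z)\in\mathcal Y .
\]
The function
\[
\chi(t):=\sum_{l\ge1}a_l\log\frac{\|e^{-tZ_i/2}g_ih\cdot z_l\|^2}{\|g_ih\cdot z_l\|^2}
\]
vanishes at $t=0$. Its derivative is $\langle-\nu(e^{-tZ_i/2}g_ih),Z_i\rangle$. By Lemma~\ref{lem:shift} and the Fenchel--Young inequality, this derivative is at most $S_*+S^*(Z_i)$. So $\chi(\delta_i)\le\delta_i(S_*+S^*(Z_i))$. Adding this to (\ref{eq:descent}) and using (\ref{eq:cocycle}), we obtain
\begin{equation}\label{eq:fejer}
\rho(y(i+1,h))+\delta_i\bigl(S(\mu(w_{i+1}))-S_*\bigr)\le\rho(y(i,h))+\epsilon_i .
\end{equation}

Since $G\cdot[v]$ is dense in $\mathcal X_v$, Lemma~\ref{lem:stable}(1) provides $g\in G$ with $\rho([g\cdot v],z)<\infty$. For $h=g^{-1}$, (\ref{eq:cocycle}) shows that $\rho(y(0,h))<\infty$. Summing (\ref{eq:fejer}) proves the first assertion. As $\sum_i\delta_i=\infty$, there is a subsequence $w_{i_j}\to w_\infty$ with $S(\mu(w_{i_j}))\to S_*$. By lower semicontinuity, $S(\mu(w_\infty))=S_*$.

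Now repeat the construction with $w^*:=w_\infty$, and take $h_j:=g_{i_j}^{-1}$. Then $y(i_j,h_j)=(w_{i_j},z)\to y^*$, so $\rho(y(i_j,h_j))\to0$ by Lemma~\ref{lem:stable}(1). Let $w'$ be any accumulation point of $(w_i)$, say $w_{n_j}\to w'$ with $n_j\ge i_j$. By (\ref{eq:fejer}),
\[
\rho(y(n_j,h_j))\le\rho(y(i_j,h_j))+\sum_{i\ge i_j}\epsilon_i\longrightarrow0 .
\]
The points $y(n_j,h_j)$ and $y(i_j,h_j)$ lie in the same $G$-orbit. By Lemma~\ref{lem:stable}(2) and compactness, $y(n_j,h_j)$ has an accumulation point in $K\cdot y^*$. Its first component is $w'$, so $w'\in K\cdot w_\infty$. Since $\PP(V)$ is compact, the theorem follows.
\end{proof}

\begin{Cor}\label{cor:moment}
In each of the following cases, the trajectory converges modulo $K$ to a point of $\mathcal X_v$, and its image under $\spec\mu$ converges to a minimizer of $S$ over $\Delta(v)$.
\begin{itemize}
\item[(1)] The curve $w(t):=[x(t)^{1/2}\cdot v]$, where $x$ is any $S$-gradient flow of $\Phi_v$. Here also $S(\mu(w(t)))-S_*=o(1/t)$. Such flows exist whenever $S$ is finite-valued.
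\item[(2)] The subgradient method: $S$ is finite-valued, $Z_i\in\partial S(\mu(w_i))$, $\sum_i\delta_i=\infty$, and $\sum_i\delta_i^2<\infty$.
\item[(3)] Hadamard mirror descent: $Z_i=\nabla S(\mu(w_i))$ and $\delta_i=1/\Lambda$, where $(\Phi_v,Q)$ is $\Lambda$-relatively smooth in the sense of {\rm\cite[(1.16)]{DSW}}.
\end{itemize}
\end{Cor}
\begin{proof}
(1). Take any times $0=t_0<t_1<\cdots$ tending to infinity, and put $\delta_i:=t_{i+1}-t_i$. Starting from $g_0:=x(0)^{1/2}$, choose $Z_i$ so that $g_{i+1}^\dagger g_{i+1}=x(t_{i+1})$. Then $w_i\in K\cdot w(t_i)$. Geodesics in $\M$ are unique, so Lemma~\ref{lem:action} gives $\delta_iS^*(Z_i)\le\int_{t_i}^{t_{i+1}}L(\dot x)\,dt$. With Lemmas~\ref{lem:energy} and~\ref{lem:monotone}, this yields (\ref{eq:descent}) with $\epsilon_i=0$. Any two accumulation points of $w(t)$ arise along one such sequence of times, so they lie in the same $K$-orbit. For $t_i=i$, the nonincreasing sequence $S(\mu(w(i)))-S_*$ is summable, and hence is $o(1/i)$.

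If $S$ is finite-valued, add $\max(0,\|Y\|-r)^2$ to $S(Y)$, where $r>\max\|\mu\|$. This ensures P2 and does not change the flows, so Lemma~\ref{lem:existence} applies.

(2). Write $\mu_i:=\mu(w_i)$. The $Z_i$ are bounded, and $S$ is Lipschitz on the compact image of $\mu$. By Taylor's theorem on the compact space $\PP(V)$, the logarithm in (\ref{eq:descent}) is $-\delta_i\langle\mu_i,Z_i\rangle+O(\delta_i^2)$, and $S(\mu_{i+1})=S(\mu_i)+O(\delta_i)$. Since $S^*(Z_i)+S(\mu_i)=\langle\mu_i,Z_i\rangle$, we get (\ref{eq:descent}) with $\epsilon_i=O(\delta_i^2)$.

(3). For $x_i:=g_i^\dagger g_i$ and $x_{i+1}$, relative smoothness states that
\[
S(\mu_{i+1})-S(\mu_i)-\langle Z_i,\mu_{i+1}-\mu_i\rangle\le\Lambda\bigl(\Phi_v(x_i)-\Phi_v(x_{i+1})-\delta_i\langle\mu_{i+1},Z_i\rangle\bigr).
\]
This rearranges to (\ref{eq:descent}) with $\epsilon_i=0$.
\end{proof}

Part (2) answers, for Kempf--Ness functions, the question on step sizes at the end of \cite[Section 3]{Hirai}. The method there uses $\partial(S^2/2)$, which for positive $S$ only multiplies the steps by factors bounded away from $0$ and $\infty$.

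If $S$ is finite-valued and differentiable, then part (1) and Theorem~\ref{thm:tracking} show that the primal and the dual variable both converge. If its gradient is Lipschitz, then (\ref{eq:rate}) gives $d(x(t),\exp_{x_0}tu^*)=o(\sqrt t)$. Our arguments give no rate for the convergence of the $K$-orbits, and they do not decide whether $w(t)$ itself converges in $\PP(V)$.

\appendix
\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
The implication (a)$\Rightarrow$(b) is contained in Theorem~\ref{thm:main}. As before, put $L(v):=Q^*(-v)$. On each fiber, $L$ is convex, lower semicontinuous, and finite near $0$.

\paragraph{(b)$\Rightarrow$(c).}
Let $\gamma$ be a unit-speed ray. Let $b$ be its Busemann function, and put $\xi(x):=\sigma_{\gamma(0)\to x}\dot\gamma(0)$. For $\lambda\in\RR$, consider the convex function
\[
f_\lambda:=\dist(\cdot,\gamma(\RR_{\ge0}))^2+\begin{cases}\lambda b&(\lambda\ge0),\\ -\lambda\,d(\cdot,\gamma(0))&(\lambda<0).\end{cases}
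\]
Then $f_\lambda^\infty(s\xi(x))=-\lambda s$ for $s\ge0$. Along any other ray, the distance to $\gamma(\RR_{\ge0})$ is convex and unbounded, so it grows at least linearly. The second summand is Lipschitz, so $f_\lambda^\infty=\infty$ on such a ray. By (b),
\[
\sup_{s\ge0}\{\lambda s-L(s\xi(x))\}
\]
is independent of $x$, for every $\lambda$. Taking conjugates in $\lambda$ shows that $L(s\xi(x))$ is independent of $x$ for every $s\ge0$. This is (c).

\paragraph{(c)$\Rightarrow$(a).}
We adapt the classical argument that bounded Killing fields in nonpositive curvature are parallel. A related rigidity theorem for Finsler metrics is proved in \cite{IL}.

First we reduce to a Lipschitz function. By (c), $L(0)$ does not depend on the base point. Also by (c), there is $\epsilon\in(0,1/2]$ such that $L(v)\le L(0)+1/2$ for all $v\in T\M$ with $\|v\|\le\epsilon$. Hence each closed convex set
\[
E_x:=\{(v,r)\in T_x\times\RR\mid L(v)\le L(0)+1+r\}
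\]
contains the ball of radius $\epsilon$ about the origin. Its gauge is $\epsilon^{-1}$-Lipschitz and determines $L$ on $T_x$. Fix $r$, and let $N(v)$ be the value of the gauge at $(v,r)$. It suffices to show that $N$ is parallel, for then so are $L$ and $Q$.

By (c) and the homogeneity of $\sigma_{x\to y}$, we have $N\circ\sigma_{x\to y}=N$. So for $v\in T_x$ and $w\in T_y$,
\[
\epsilon\,|N(v)-N(w)|\le\|\sigma_{x\to y}v-w\|\le d(\exp_y\sigma_{x\to y}v,\exp_yw)\le d(x,y)+d(\exp_xv,\exp_yw).
\]
Thus $N$ is locally Lipschitz on $T\M$, and hence differentiable almost everywhere. It is also invariant under the geodesic flow.

Let $N$ be differentiable at $v$, and let $\gamma$ be the complete geodesic with $\dot\gamma(0)=v$. By invariance, $N$ is differentiable at every $\dot\gamma(t)$. In the splitting into horizontal and vertical parts, write
\[
dN_{\dot\gamma(t)}(X,Y)=\langle A(t),X\rangle+\langle B(t),Y\rangle .
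\]
Then $\|B(t)\|\le\epsilon^{-1}$. Invariance also shows that $\langle A,J\rangle+\langle B,J'\rangle$ is constant for every Jacobi field $J$ along $\gamma$.

Let $W$ be the Jacobi field with $W(0)=B(0)$ and $W'(0)=-A(0)$. The Wronskian $\langle W,J'\rangle-\langle W',J\rangle$ equals the same constant. Since $(J(t),J'(t))$ is arbitrary, $W=B$ and $W'=-A$. Hence $W$ is bounded on $\RR$. Nonpositive curvature gives $(\|W\|^2)''\ge2\|W'\|^2$, and a bounded convex function on $\RR$ is constant. Therefore $W'=0$, so $A(0)=0$.

We have shown that the horizontal derivative of $N$ vanishes almost everywhere. Take a compactly supported smooth vector field on $\M$, and consider the flow of its horizontal lift to $T\M$. By Fubini's theorem, $N$ is constant on almost every orbit of this flow, and by continuity it is constant on every orbit. So $N$ is invariant under parallel transport along geodesic segments. Approximation by broken geodesics gives invariance along all piecewise smooth curves. \qed

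\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
The argument is the \L ojasiewicz argument of \cite{Lerman,GRS}. For $y\in\mathcal Y$, let $g(t)\in G$ solve
\[
\dot g=-\bar\mu(g\cdot y)\,g/2,\qquad g(0)=I,
\]
and put $y(t):=g(t)\cdot y$. This curve has two descriptions.

First, $g(t)^\dagger g(t)$ is the ordinary gradient flow of the convex function $g^\dagger g\mapsto\Psi_y(g)$ on $\M$. Gradient flows of convex functions on Hadamard manifolds are nonexpansive, and their values tend to the infimum \cite[Section 5.1]{Bacak}. With $F:=\|\bar\mu\|^2$, it follows that
\begin{equation}\label{eq:rhoint}
\rho(y)=\int_0^\infty F(y(t))\,dt .
\end{equation}

Second, give $\mathcal Y$ the product of the Fubini--Study metrics, weighted by the $a_l$. The gradient of $\langle\bar\mu,X\rangle$ is then a fixed multiple of the vector field generated by $X\in\HH$. So, after scaling the metric, $\dot y=-\nabla F(y)$. The function $F$ is real analytic and $\mathcal Y$ is compact. By the \L ojasiewicz inequality, there are $c,\epsilon>0$ and $\theta\in(0,1)$ such that $\|\nabla F\|\ge cF^\theta$ on $\{F\le\epsilon\}$. If $F(y)\le\epsilon$, then along $y(t)$ we have
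\[
-\dot F\ge cF^\theta\|\dot y\|\qquad\mbox{and}\qquad-\dot F\ge c^2F^{2\theta}.
\]
Integrating these inequalities shows that $r(y):=\lim_{t\to\infty}y(t)$ exists and that
\begin{equation}\label{eq:loj}
\dist(y,r(y))\le\frac{F(y)^{1-\theta}}{c(1-\theta)},\qquad\int_0^\infty F(y(t))\,dt\le\frac{F(y)^{2-2\theta}}{c^2(2-2\theta)} .
\end{equation}
In particular $\bar\mu(r(y))=0$. Part (1) follows from (\ref{eq:rhoint}) and (\ref{eq:loj}).

For part (2), we claim that $r(\tilde y)\in K\cdot r(y)$ whenever $\tilde y=h\cdot y$ and $F(y),F(\tilde y)\le\epsilon$. Let $\tilde g(t)$ be the solution associated with $\tilde y$. Then $g^\dagger g$ and $(\tilde gh)^\dagger(\tilde gh)$ are gradient flows of the same convex function, so their distance is bounded. Hence $\tilde g(t)hg(t)^{-1}$ stays in a compact subset of $G$. This element maps $y(t)$ to $\tilde y(t)$. Passing to a limit gives $r(\tilde y)=ke^{X/2}\cdot r(y)$ for some $k\in K$ and $X\in\HH$.

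Both points are zeros of $\bar\mu$. So the convex function $t\mapsto\Psi_{r(y)}(e^{tX/2})$ has derivative $0$ at $t=0$ and at $t=1$, and it is constant on $[0,1]$. Its second derivative at $0$ is a positive combination of the variances of $X$ in the components of $r(y)$. Each component is therefore an eigenline of $X$, and $e^{X/2}$ fixes $r(y)$. This proves the claim.

Finally, let $\tilde y^j\to\tilde y$ along a subsequence. By lower semicontinuity, $\rho(\tilde y)=0$, so $F(\tilde y)=0$. Then (\ref{eq:loj}) gives $r(y^j)\to y^*$ and $r(\tilde y^j)\to\tilde y$ along this subsequence. By the claim and the compactness of $K$, we conclude that $\tilde y\in K\cdot y^*$. \qed

\end{document}
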